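# Enstrophy and Loss as Functions of the Viscosity in the 2D Navier–Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a more viscous fluid, driven by the same force, carry less enstrophy? Martinez, Strikwerda and Wan proved that it does for a nudging filter whose gain and resolution are large compared with the flow, and they based a criterion for identifying the viscosity on the rate of decrease. We show that without such a hypothesis the periodic two-dimensional Navier–Stokes equations obey no law of this kind. Up to a constant factor and an arbitrarily small uniform error, *every* positive continuous function on a compact interval of viscosities is the long-time mean enstrophy produced by a single time-independent force. The force is a large trigonometric polynomial. The conclusion holds for the flow started from rest, and for every initial state with the spatial period of the force. It also holds for the filter, with any gain and resolution fixed in advance, while the minimizers of the observational loss stay close to the true viscosity. We then prove a counterpart for arbitrarily small forces and all initial states. In the same approximate sense, the long-time loss can be any nonnegative continuous function vanishing at the true viscosity. Moreover, any finite set can be exactly the set of viscosities whose steady states share one nonzero observation.

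## 1. Introduction

Inferring a viscosity from measurements relies on some knowledge of how a flow responds when the viscosity is changed. The most basic expectation is that a more viscous fluid has smaller velocity gradients. This paper asks how much of that expectation follows from the equations of motion.

We consider mean-free solutions on $\mathbb T^2=[0,2\pi]^2$ of the Navier–Stokes equations
$$\partial_tu+\nu Au+B(u,u)=f,\qquad u(0)=u_0,\tag{1.1}$$
where $A$ is the Stokes operator, $B$ is the projected advection term, and $f$ does not depend on time. The viscosity $\nu$ lies in a fixed interval $\mathscr A=[\underline\nu,\overline\nu]\subset(0,\infty)$. Let $P_N$ be the projection onto wavenumbers of length at most $N$, where $N\ge1$ is an integer. For a trial viscosity $\hat\nu\in\mathscr A$, the nudging filter of [2] is
$$\partial_tv+\hat\nu Av+B(v,v)=f-\mu P_N(v-u),\qquad v(0)=v_0.\tag{1.2}$$
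We allow $\mu=0$, in which case $v$ is simply the Navier–Stokes flow of viscosity $\hat\nu$.

Martinez, Strikwerda and Wan [12] study the total enstrophy and the observational loss,
$$\mathsf E(\hat\nu;\tau)=\frac12\int_0^\tau\|\nabla v\|^2\,dt,\qquad \mathsf J(\hat\nu;\tau)=\frac12\int_0^\tau\|P_N(v-u)\|^2\,dt,$$
where $\|\cdot\|$ is the $L^2$ norm. Their central object is the work functional $\mathsf W=-\partial_{\hat\nu}\mathsf E$. In terms of the sensitivity $\hat v=\partial_{\hat\nu}v$, it satisfies
$$\mathsf W=\frac12\|\hat v(\tau)\|^2+\int_0^\tau\Big(\hat\nu\|\nabla\hat v\|^2+\mu\|P_N\hat v\|^2+(B(\hat v,v),\hat v)\Big)dt.\tag{1.3}$$
Only the last term can be negative. It is absent for the Stokes equations and for advection by a prescribed velocity, so in those linear problems the enstrophy never increases with the viscosity.

For (1.2), the last term is absorbed in [12, Proposition 3.3] when $\mu$ and $N$ are large compared with $\sup_t\|\nabla v\|$. This is the *detectability regime*, and there $\mathsf W\ge0$. Under further conditions, a critical point of $\mathsf J$ at which $\mathsf W$ exceeds a threshold obeys an error estimate [12, Theorem 3.11].

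One would like to know whether the sign of $\mathsf W$ reflects a property of the fluid or only the strength of the nudging. More generally:

> *Which functions of the viscosity occur as the enstrophy of a flow with a fixed force, and which occur as the loss?*

### 1.1. Main Results

In both cases the answer is that all of them occur, up to a constant factor and a small error. Fix $\mathscr A$, $\nu\in\mathscr A$, $N\ge1$ and $\mu\ge0$.

Let $\Gamma$ be any positive continuous function on $\mathscr A$, and let $\varepsilon>0$. Theorem 3.6 provides a constant $\lambda>0$ and a trigonometric polynomial $f$ such that, for all large $\tau$,
$$\sup_{\hat\nu\in\mathscr A}\Big|\frac{\mathsf E(\hat\nu;\tau)}{\lambda\tau}-\Gamma(\hat\nu)\Big|\le\varepsilon.\tag{1.4}$$
The force has period $2\pi/k$ in the first coordinate, for a large integer $k$. The estimate holds for all initial data with that period, and in particular for a fluid started from rest. The force is large, and the flow lies outside the detectability regime. There are three consequences.

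1. For the Navier–Stokes equations themselves, the mean enstrophy can rise and fall any number of times as the viscosity grows, and by arbitrarily large factors.
2. At fixed viscosity, the mean dissipation rate can follow any prescribed positive curve, in the sense of (1.4), as the amplitude of the force varies over a compact interval. For example, doubling a force can divide the dissipated power by a million.
3. The functional $\mathsf W$ can change sign any number of times even though the observations identify the viscosity. For the force in (1.4), every minimizer of $\mathsf J$ lies within $\varepsilon$ of $\nu$.

Theorem 4.4 concerns the opposite situation. There the force is arbitrarily small, each viscosity has a globally attracting steady state, and the initial data are unrestricted. Given a finite set $S\ni\nu$ in $\mathscr A$ and a continuous function $\Theta\ge0$ vanishing on $S$, we find $f$ and $\lambda>0$ such that
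$$\mathsf J_*:=\lim_{\tau\to\infty}\frac{\mathsf J(\cdot\,;\tau)}\tau\quad\text{satisfies}\quad \sup_{\mathscr A}|\lambda^{-1}\mathsf J_*-\Theta|\le\varepsilon,\qquad \mathsf J_*^{-1}(0)=S.$$
The observed modes of the steady states are nonzero and identical for all the viscosities in $S$.

The force in (1.4) has three parts.

- A shear force drives a current proportional to $1/\hat\nu$.
- An oblique short wave exerts a Reynolds stress that drives a second current, proportional to $1/\hat\nu^3$ and shifted by a quarter of a period. The total current therefore has a stagnation line whose position moves monotonically with $\hat\nu$.
- A second short wave carries almost all of the enstrophy. The current suppresses this wave everywhere except near the stagnation lines.

The enstrophy thus records the amplitude of the force along a line selected by the viscosity, and we may prescribe that amplitude freely. The main analytical point is that the full equations follow this picture for all large times, however large the periodic initial data are.

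### 1.2. Data Assimilation, Dissipation Laws, and Multiscale Methods

#### 1.2.1. Data assimilation

Recovery of the viscosity by nudging was proposed in [4] and analyzed in [11]. Biswas and Hudson [3] proved uniqueness and Lipschitz stability when the resolution is large enough in terms of the flow. Rebholz, Reyes and Whitehead [15] treat steady flows and show that the loss is locally quadratic when a certain constant does not vanish.

The example of non-identifiability in [12, Section 4.2] is a Kolmogorov flow whose observed modes vanish, so that the loss is identically zero. Theorem 4.4 shows that arbitrarily small perturbations of a weak flow of this type produce losses of every shape. It does not conflict with the positive results, because we fix $N$ before choosing the force.

#### 1.2.2. Dissipation laws

Rigorous work on how dissipation depends on the Reynolds number for a given force consists mainly of bounds; see [1, 14]. Cheskidov [6] realizes various prescribed behaviours of the dissipation as $\nu\to0$, in three dimensions and with forces that depend on time and on $\nu$. We know of no earlier result that prescribes the enstrophy over an interval of viscosities with one steady force.

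The closest physical antecedent is due to Tsang and Young [16]. In simulations with linear drag, they found that the power supplied by a steady force grows with the drag. Their explanation, through a closure argument, is that large eddies sweep the fluid past the forcing pattern, so that power enters mostly where the large-scale velocity is small. Our proof uses this sweeping effect and adds a stagnation line steered by the viscosity.

#### 1.2.3. Multiscale methods

Reynolds stresses of Doppler-shifted forced waves appear in the formal theory of Frisch, She and Sulem [9]. Expressing high modes approximately in terms of low ones goes back to Foias, Manley and Temam [8]. Section 4 uses the three-term structure of the linearization about a Kolmogorov flow [13]. It also borrows from ensemble control [10] the idea of generating monomials in a parameter and then applying the Weierstrass theorem.

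## 2. Mathematical Preliminaries

Points of $\mathbb T^2$ are written $(x,y)$, and $\mathbf e_1=(1,0)$. The norms $\|\cdot\|_p$ and $\|\cdot\|=\|\cdot\|_2$ are taken with respect to normalized Lebesgue measure; this only changes the constants $\lambda$.

Let $H$ be the space of mean-free, divergence-free $L^2$ fields, let $V=H\cap H^1$, and put $\|g\|_*=\|A^{-1/2}g\|$. We write $\nabla^\perp=(-\partial_y,\partial_x)$ and $b(z_1,z_2,z_3)=(B(z_1,z_2),z_3)$.

### 2.1. Well-posedness

For smooth $f$ and data in $H$, equations (1.1) and (1.2) have unique global solutions, which are smooth for $t>0$ [2, 7]. The energy inequality bounds $\|v(t)\|^2+\int_0^t\|\nabla v\|^2$ on bounded time intervals, uniformly for $\hat\nu\in\mathscr A$ and bounded data. For data in $V$, the solution is differentiable in $\hat\nu$ [5].

Let $H_k\subset H$ consist of the fields with period $2\pi/k$ in $x$. If $f,u_0,v_0\in H_k$, then $u$ and $v$ remain in $H_k$, by uniqueness.

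### 2.2. Inequalities

For fields in $V$ we have
$$b(z_1,z_2,z_3)=-b(z_1,z_3,z_2),\qquad |b(z_1,z_2,z_3)|\le c_b\prod_i\|\nabla z_i\|,\qquad \|\operatorname{curl}z\|=\|\nabla z\|.\tag{2.1}$$
In particular $\|\nabla^\perp\sigma\|_*\le\|\sigma\|$.

A bar denotes the average in $x$. Every $z\in H$ splits as $z=\bar z_1\mathbf e_1+\tilde z$, where $\tilde z$ has zero average in $x$. Let $\Pi_\ell$ be the orthogonal projection onto the shear flows $\sum_{0<|n|\le\ell}c_ne^{iny}\mathbf e_1$, with $\Pi_0=0$. If $k>N$, then $P_N=\Pi_N$ on $H_k$.

For $z\in H_k\cap V$ and $\ell<k$,
$$\|\tilde z\|\le k^{-1}\|\nabla z\|,\qquad\text{and}\qquad \|z\|\le(\ell+1)^{-1}\|\nabla z\|\quad\text{if }\Pi_\ell z=0.\tag{2.2}$$
For a shear flow $\varphi(y)\mathbf e_1$, the quantity $b(z,\varphi\mathbf e_1,z)$ is the mean of $\varphi_y\tilde z_1\tilde z_2$. Hence
$$|b(z,\varphi\mathbf e_1,z)|\le k^{-2}\|\varphi_y\|_\infty\|\nabla z\|^2.\tag{2.3}$$

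## 3. Analysis of the Enstrophy

Fix $s>0$, an integer $M\ge2$, and complex trigonometric polynomials $h_1(y),h_2(y)$. Put
$$\xi_1=(\alpha_1,\beta_1)=(1,0),\qquad \xi_2=(\alpha_2,\beta_2)=(M,M),\qquad\theta_j=k(\alpha_jx+\beta_jy).$$
We use the force
$$f=kF(y)\mathbf e_1+\nabla^\perp\chi,\qquad F=s\sin y,\qquad \chi=k^{3/2}\operatorname{Re}\sum_{j=1}^2h_j(y)e^{i\theta_j}.\tag{3.1}$$
It belongs to $H_k$, and $\|f\|_*\le Ck^{3/2}$.

The following conventions apply in this section and in the appendix.

- Constants $C$ may depend on $\mathscr A,\mu,N,s,M,h_1,h_2$, but not on $k$, $\hat\nu$ or the data.
- The integer $k$ is large in terms of the same quantities. We set $L=\lfloor k^{3/4}\rfloor$, so that $N\le L<k$.
- The data $u_0,v_0\in H_k$ have norm at most $R$, where $R$ is arbitrary.
- An estimate holds *eventually* if it holds for all $t\ge t_0$, where $t_0$ may depend on $k$ and $R$ but is uniform in $\hat\nu$ and the data. Likewise, $\limsup$ is taken after the supremum over $\hat\nu$ and the data.

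When $\mu=0$, the solution $u$ is one of the solutions $v$. We may therefore prove each estimate first for $\mu=0$, and then use it for $u$ when treating $\mu>0$.

### 3.1. Decomposition into Mean Flow and Waves

Define functions $U$, $D$, $T$ of $(y,t)$ by
$$\Pi_Lv=kU\mathbf e_1,\qquad P_Nu=kD\mathbf e_1,\qquad T=\overline{v_1v_2}=\overline{\tilde v_1\tilde v_2}.$$
A subscript $n$ denotes a Fourier coefficient in $y$. Let $\mu_n=\mu$ for $|n|\le N$ and $\mu_n=0$ otherwise. Averaging (1.2) in $x$ gives
$$\dot U_n+(\hat\nu n^2+\mu_n)U_n=F_n+\mu D_n-in\,k^{-1}T_n,\qquad 0<|n|\le L.\tag{3.2}$$

The following bounds are proved in Appendix A.

**Lemma 3.1.** *Eventually $|U_n|\le C/|n|$ for $0<|n|\le L$, and*
$$\|U\|\le C,\quad \|U_y\|\le CL^{1/2},\quad\|U_y\|_\infty\le CL,\quad\|U_{yy}\|\le CL^{3/2},\quad\|U_t\|\le Ck^2L^{-1/2}.$$

We approximate the waves by their steady response to the *actual* current $U$ at each point. Let
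$$\phi_j=\frac{h_j}{\hat\nu|\xi_j|^2+i\alpha_jU},\qquad \psi=k^{-1/2}\operatorname{Re}\sum_j\phi_je^{i\theta_j},\qquad q=\nabla^\perp\psi,$$
and define the remainder $w$ by
$$v=kU\mathbf e_1+q+w.$$
Then $w\in H_k$ and $\Pi_Lw=0$.

The function $z\mapsto(\hat\nu|\xi_j|^2+i\alpha_jz)^{-1}$ is bounded on $\mathbb R$, together with its derivatives. So $\|\phi_j\|_\infty\le C$ at all times. By Lemma 3.1 and the chain rule, eventually
$$\|\partial_y\phi_j\|\le CL^{1/2},\quad\|\partial_y\phi_j\|_\infty\le CL,\quad\|\partial_y^2\phi_j\|\le CL^{3/2},\quad\|\partial_t\phi_j\|\le Ck^2L^{-1/2}.\tag{3.3}$$
In particular, $\|q\|_\infty\le Ck^{1/2}$ eventually.

**Lemma 3.2.** *Eventually*
$$\frac d{dt}\|w\|^2+\hat\nu\|\nabla w\|^2\le Ck^{9/4}\qquad\text{and}\qquad\|w\|^2\le Ck^{3/4}.$$

*Proof.* Take the inner product of (1.2) with $w$. Every term in the range of $\Pi_L$ drops out, including the nudging term and $kF\mathbf e_1$. Since a shear flow does not advect itself, we obtain
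$$\frac12\frac d{dt}\|w\|^2+\hat\nu\|\nabla w\|^2=-(\mathcal R,w)-b(q,q,w)-b(w,kU\mathbf e_1,w)-b(w,q,w),$$
where
$$\mathcal R=q_t-\hat\nu\Delta q+kUq_x+kU_yq_2\mathbf e_1-\nabla^\perp\chi.$$

We have $\nabla^\perp(U\psi_x)=Uq_x-U_yq_2\mathbf e_1$. Hence $\mathcal R=\nabla^\perp\sigma+2kU_yq_2\mathbf e_1$, with $\sigma=\psi_t-\hat\nu\Delta\psi+kU\psi_x-\chi$. The definition of $\phi_j$ cancels the leading terms of $\sigma$ and leaves
$$\sigma=k^{-1/2}\operatorname{Re}\sum_j\big(\partial_t\phi_j-2i\hat\nu k\beta_j\partial_y\phi_j-\hat\nu\partial_y^2\phi_j\big)e^{i\theta_j}.$$
By (3.3),
$$\|\sigma\|\le Ck^{-1/2}\big(k^2L^{-1/2}+kL^{1/2}+L^{3/2}\big)\le Ck^{9/8}.$$

The function $U_yq_2$ has zero average in $x$, so it pairs only with $\tilde w$. Thus (2.2) gives
$$|(2kU_yq_2\mathbf e_1,w)|\le2\|U_y\|\,\|q\|_\infty\|\nabla w\|\le Ck^{7/8}\|\nabla w\|.$$
For the remaining terms, (2.1)–(2.3) give
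$$\begin{aligned}
|b(q,q,w)|&\le\|q\|_\infty^2\|\nabla w\|\le Ck\|\nabla w\|,\\
|b(w,kU\mathbf e_1,w)|&\le CLk^{-1}\|\nabla w\|^2,\\
|b(w,q,w)|&\le\|q\|_\infty\|w\|\,\|\nabla w\|\le Ck^{1/2}L^{-1}\|\nabla w\|^2.
\end{aligned}$$
The last two coefficients are $O(k^{-1/4})$, so these terms are absorbed by the viscous term. Young's inequality yields the first claim. The second follows from $\|\nabla w\|\ge L\|w\|$ and Grönwall's inequality. ∎

**Proposition 3.3.** *We have*
$$\limsup_{t\to\infty}\Big\|k^{-1}T+\tfrac12M^2|\phi_2|^2\Big\|_1\le Ck^{-1/8},\tag{3.4}$$
$$\limsup_{\tau\to\infty}\Big|\frac{4\mathsf E(\hat\nu;\tau)}{k^3\tau}-\frac1\tau\int_0^\tau\sum_j|\xi_j|^4\|\phi_j\|^2\,dt\Big|\le Ck^{-1/8}.\tag{3.5}$$

*Proof.* Let $q^0=k^{1/2}\sum_j(-\beta_j,\alpha_j)\operatorname{Re}(i\phi_je^{i\theta_j})$. By (3.3) and Lemma 3.2, eventually
$$\|\tilde v-q^0\|\le Ck^{-1/2}L^{1/2}+\|w\|\le Ck^{3/8}.$$
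Since $\|q^0\|\le Ck^{1/2}$, it follows that $\|T-\overline{q_1^0q_2^0}\|_1\le Ck^{7/8}$. The two waves have different frequencies in $x$, so
$$\overline{q_1^0q_2^0}=-\frac k2\sum_j\alpha_j\beta_j|\phi_j|^2=-\frac k2M^2|\phi_2|^2.$$
This proves (3.4).

Next, write
$$\operatorname{curl}v=-k^{3/2}\operatorname{Re}\sum_j|\xi_j|^2\phi_je^{i\theta_j}+\varrho.$$
The first term has squared norm $\frac12k^3\sum_j|\xi_j|^4\|\phi_j\|^2\le Ck^3$. By Lemma 3.1 and (3.3), eventually
$$\|\varrho\|\le k\|U_y\|+Ck^{1/2}L^{1/2}+\|\nabla w\|\le Ck^{11/8}+\|\nabla w\|.$$
By Lemma 3.2, the long-time average of $\|\varrho\|^2$ is therefore at most $Ck^{11/4}$. A bounded initial time interval does not contribute to long-time averages. The Cauchy–Schwarz inequality now gives (3.5). ∎

The first wave does not appear in (3.4), because $\beta_1=0$. This allows us to make it dominate the enstrophy without disturbing the current.

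### 3.2. The Mean Flow

We now choose
$$h_2=2M\sqrt s\,(1+ie^{iy}),\qquad\text{so that}\qquad \tfrac12M^2|\phi_2|^2=\frac{s(1-\sin y)}{\hat\nu^2+(U/2M)^2}.\tag{3.6}$$
The limiting current will be
$$U^*_{\hat\nu}(y)=\frac s{\hat\nu+\mu}\Big[\Big(1+\frac\mu\nu\Big)\sin y-\Big(\frac1{\hat\nu^2}+\frac\mu{\nu^3}\Big)\cos y\Big].\tag{3.7}$$
Note that $U^*_\nu=s(\nu^{-1}\sin y-\nu^{-3}\cos y)$ does not depend on $\mu$.

**Lemma 3.4.** *Assume (3.6) and $M\ge2s\underline\nu^{-4}$. There is a constant $c$, depending only on $s,\mathscr A,\mu$, such that*
$$\limsup_{t\to\infty}\|U-U^*_{\hat\nu}\|+\limsup_{t\to\infty}\|D-U^*_\nu\|\le\frac cM+Ck^{-1/8}.$$

*Proof.* Let $T^*=-s\hat\nu^{-2}(1-\sin y)$ and $r=k^{-1}T-T^*$. For real $z$ we have $|(\hat\nu^2+z^2)^{-1}-\hat\nu^{-2}|\le|z|/(2\hat\nu^3)$. So (3.4) and (3.6) give
$$\limsup\|r\|_1\le\frac s{2M\underline\nu^3}\limsup\|U\|+Ck^{-1/8}.$$

Direct substitution shows that
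$$-\hat\nu\,\partial_y^2U^*_{\hat\nu}+\mu U^*_{\hat\nu}=F+\mu U^*_\nu-\partial_yT^*.$$
By (3.2), the difference $Y=U-U^*_{\hat\nu}$ therefore satisfies
$$\dot Y_n+(\hat\nu n^2+\mu_n)Y_n=\mu(D-U^*_\nu)_n-in\,r_n.$$

Let $X=\limsup\|Y\|$, which is finite by Lemma 3.1. Put $X'=0$ if $\mu=0$, and $X'=\limsup\|D-U^*_\nu\|$ if $\mu>0$. We apply Duhamel's formula, using three facts:

- $D-U^*_\nu$ contains only modes with $\mu_n=\mu$;
- $|r_n|\le\|r\|_1$;
- $\sum_{n\ne0}n^{-2}<4$.

This gives
$$X\le X'+\frac2{\underline\nu}\limsup\|r\|_1\le X'+\frac s{M\underline\nu^4}\Big(X+\max_{\hat\nu}\|U^*_{\hat\nu}\|\Big)+Ck^{-1/8}.$$
The coefficient of $X$ on the right is at most $1/2$, so that term can be absorbed.

For $\mu=0$ we obtain the asserted bound on $X$. Applied to $u$, it gives the bound on $D-U^*_\nu$, since $N\le L$. Inserting this as $X'$ settles the case $\mu>0$. ∎

### 3.3. The Stagnation Line

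**Lemma 3.5.** *Let $\Gamma:\mathscr A\to(0,\infty)$ be continuous and let $\varepsilon>0$. There are $s>0$ and a real trigonometric polynomial $h$ such that*
$$I(\hat\nu):=\frac1{2\pi}\int_0^{2\pi}\frac{h(y)^2\,dy}{\hat\nu^2+U^*_{\hat\nu}(y)^2}\qquad\text{satisfies}\qquad\sup_{\mathscr A}|I-\Gamma|\le\frac\varepsilon2.$$

*Proof.* By (3.7), we can write $U^*_{\hat\nu}=s\rho(\hat\nu)\sin(y-y_{\hat\nu})$. Here $\rho>0$ is continuous, and
$$y_{\hat\nu}=\arctan\frac{\hat\nu^{-2}+\mu\nu^{-3}}{1+\mu/\nu}\in(0,\pi/2).$$
Neither $\rho$ nor $y_{\hat\nu}$ depends on $s$, and $y_{\hat\nu}$ is strictly decreasing in $\hat\nu$. Hence there is a continuous function $p\ge0$, supported in $[0,\pi/2]$, with
$$p(y_{\hat\nu})=2\hat\nu\rho(\hat\nu)\Gamma(\hat\nu)\qquad\text{for all }\hat\nu\in\mathscr A.$$

First take $h=\sqrt{sp}$, extended periodically. The substitution $y=y_{\hat\nu}+z/s$ gives
$$I(\hat\nu)=\frac1{2\pi}\int_{\mathbb R}\frac{p(y_{\hat\nu}+z/s)\,dz}{\hat\nu^2+\rho^2s^2\sin^2(z/s)}.$$
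On the support of the integrand we have $|z/s|\le\pi/2$. So the integrand is bounded by a fixed multiple of $(1+z^2)^{-1}$. As $s\to\infty$, it follows that
$$I(\hat\nu)\longrightarrow\frac{p(y_{\hat\nu})}{2\pi}\int_{\mathbb R}\frac{dz}{\hat\nu^2+\rho^2z^2}=\Gamma(\hat\nu),$$
uniformly on $\mathscr A$. Fix a large $s$, and then approximate $\sqrt{sp}$ uniformly by a trigonometric polynomial. ∎

### 3.4. Main Theorem

**Theorem 3.6.** *Fix $\nu\in\mathscr A$, $N\ge1$ and $\mu\ge0$. Let $\Gamma:\mathscr A\to(0,\infty)$ be continuous and let $\varepsilon>0$. There exist an integer $k$, a constant $\lambda>0$ and a time-independent trigonometric polynomial $f\in H_k$ with the following property.*

*For every $R>0$ there is $\tau_0$ such that, for all $\tau\ge\tau_0$ and all $u_0,v_0\in H_k$ of norm at most $R$:*

*(a) $\displaystyle\Big|\frac{\mathsf E(\hat\nu;\tau)}{\lambda\tau}-\Gamma(\hat\nu)\Big|\le\varepsilon$ for every $\hat\nu\in\mathscr A$;*

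*(b) every minimizer of $\mathsf J(\cdot\,;\tau)$ over $\mathscr A$ lies within $\varepsilon$ of $\nu$.*

*Proof.* Take $s$ and $h$ from Lemma 3.5. For an integer $M\ge\max\{2,2s\underline\nu^{-4}\}$, use the force (3.1) with $h_2$ as in (3.6), and set
$$h_1=M^{3/2}h,\qquad\lambda=\tfrac14M^3k^3.$$

*(a)* The contribution of the oblique wave to (3.5) is
$$|\xi_2|^4\|\phi_2\|^2\le\hat\nu^{-2}\|h_2\|^2\le8sM^2\underline\nu^{-2}.$$
The function $z\mapsto(\hat\nu^2+z^2)^{-1}$ has Lipschitz constant at most $\underline\nu^{-3}$. So the other wave satisfies
$$\big|M^{-3}\|\phi_1\|^2-I(\hat\nu)\big|\le\underline\nu^{-3}\|h\|_\infty^2\|U-U^*_{\hat\nu}\|.$$
Combining (3.5) with Lemma 3.4, we obtain
$$\limsup_{\tau\to\infty}\Big|\frac{\mathsf E(\hat\nu;\tau)}{\lambda\tau}-I(\hat\nu)\Big|\le\frac1M\Big(\frac{c\|h\|_\infty^2}{\underline\nu^3}+\frac{8s}{\underline\nu^2}\Big)+Ck^{-1/8}.$$
The expression in parentheses depends on neither $M$ nor $k$. Choosing first $M$ and then $k$ large makes the right side smaller than $\varepsilon/2$. Together with Lemma 3.5, this proves (a).

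*(b)* The profiles $U^*_{\hat\nu}$ contain only the modes $n=\pm1$, which are observed. Lemma 3.4 and the triangle inequality give
$$\limsup_{\tau\to\infty}\bigg|\Big(\frac{2\mathsf J(\hat\nu;\tau)}{k^2\tau}\Big)^{1/2}-\|U^*_{\hat\nu}-U^*_\nu\|\bigg|\le\frac cM+Ck^{-1/8}.$$
Comparing the coefficients of $\sin y$, we find
$$\|U^*_{\hat\nu}-U^*_\nu\|\ge\frac{s|\hat\nu-\nu|}{\sqrt2\,\overline\nu(\overline\nu+\mu)}.$$
Hence, if $M$ and then $k$ are large enough, we have $\mathsf J(\hat\nu;\tau)>\mathsf J(\nu;\tau)$ whenever $|\hat\nu-\nu|\ge\varepsilon$ and $\tau$ is large. ∎

**Corollary 3.7.** *Consider solutions started from rest.*

*(a) Given $\nu\in\mathscr A$, $N\ge1$, $\mu\ge0$ and an integer $m$, there is a time-independent force for which $\mathsf W(\cdot\,;\tau)$ changes sign at least $m$ times in $\mathscr A$, for all large $\tau$.*

*(b) Let $\mathcal D$ be a positive continuous function on $[a_1,a_2]\subset(0,\infty)$, and let $\varepsilon>0$. There are $f$ and $\lambda>0$ such that the solution $u^a$ of (1.1) with viscosity $1$ and force $af$ satisfies*
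$$\Big|\frac1{\lambda\tau}\int_0^\tau\|\nabla u^a\|^2dt-\mathcal D(a)\Big|\le\varepsilon$$
*for all $a\in[a_1,a_2]$ and all large $\tau$.*

*Proof.* For (a), let $\Gamma$ take the values $1$ and $2$ alternately at $m+2$ points. Apply Theorem 3.6 with $\varepsilon=1/4$, and then the mean value theorem.

For (b), take $\mu=0$ and $\hat\nu=a^{-1/2}$. Then $u^a(t)=\hat\nu^{-1}v(t/\hat\nu)$. Apply the theorem with $\Gamma(\hat\nu)=\frac12\hat\nu^2\mathcal D(\hat\nu^{-2})$ and with $\varepsilon/(2a_2)$ in place of $\varepsilon$. ∎

**Remark 3.8.** A very simple force already violates monotonicity. Take $\mu=0$, $h_1=\sin y$ and $h_2=0$, so that
$$f=sk\sin y\,\mathbf e_1+k^{3/2}\nabla^\perp(\sin y\cos kx).$$
By (3.2) and (3.4), $\limsup\|U-s\hat\nu^{-1}\sin y\|\le Ck^{-1/8}$. By (3.5), the long-time value of $4\mathsf E/(k^3\tau)$ is then within $Ck^{-1/8}$ of
$$\frac1{2\pi}\int_0^{2\pi}\frac{\sin^2y\,dy}{\hat\nu^2+s^2\hat\nu^{-2}\sin^2y}=\frac{\hat\nu^2}{s^2}\Big(1-\frac{\hat\nu^2}{\sqrt{\hat\nu^4+s^2}}\Big).$$
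This function is strictly increasing on $\mathscr A$ when $s\ge4\overline\nu^2$.

**Remark 3.9.** The force cannot be made small in general. For small $\|f\|$ and zero data, the enstrophy estimate gives $c_b\|\nabla v\|\le\underline\nu$ at all times, and then $\mathsf W\ge0$ by (1.3) and (2.1).

The space $H_k$ is the whole phase space for the torus $[0,2\pi/k]\times[0,2\pi]$. On that torus, Theorem 3.6 covers every initial state. On the square torus, we make no claim about data that break the period of the force.

## 4. On the Shape of the Loss

We turn to small forces. From now on, the initial data are arbitrary elements of $H$.

### 4.1. Small forcing regime

The existence and attraction statements in the next lemma are standard; compare [12, Section 4.1]. Constants in this section do not depend on the data.

**Lemma 4.1.** *There are $r_0,C>0$, depending only on $\mathscr A$ and $\mu$, such that the following holds for smooth $f$ with $\|f\|_*\le r_0$.*

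*For every $\hat\nu\ge\underline\nu$, equation (1.1) with viscosity $\hat\nu$ has a unique steady state $u_*(\hat\nu)$. It attracts all solutions and depends analytically on $(\hat\nu,f)$.*

*The limit $\mathsf J_*=\lim_{\tau\to\infty}\mathsf J(\cdot\,;\tau)/\tau$ exists uniformly on $\mathscr A$ and does not depend on the data. With $Z(\hat\nu)=P_N(u_*(\hat\nu)-u_*(\nu))$, it satisfies*
$$\Big|\sqrt{2\mathsf J_*(\hat\nu)}-\|\hat\nu A(\hat\nu A+\mu)^{-1}Z\|\Big|\le C\|f\|_*\|Z\|.\tag{4.1}$$

*Proof.* The Galerkin method gives a steady state $u_*(\hat\nu)$. It also gives a steady solution $v_*$ of (1.2) with $u$ replaced by $u_*(\nu)$. Testing each equation with its solution shows that $\|\nabla u_*\|+\|\nabla v_*\|\le C\|f\|_*$. Choose $r_0$ so that $c_b$ times this bound is at most $\underline\nu/2$. Then
$$\frac d{dt}\|u-u_*(\nu)\|^2+\nu\|\nabla(u-u_*(\nu))\|^2\le0,$$
$$\frac d{dt}\|v-v_*\|^2+\hat\nu\|\nabla(v-v_*)\|^2\le\frac\mu2\|u-u_*(\nu)\|^2.$$
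The first inequality holds equally for any viscosity in $[\underline\nu,\infty)$. These inequalities give uniqueness, uniform exponential attraction, and
$$\mathsf J_*=\tfrac12\|P_N(v_*-u_*(\nu))\|^2.$$
The linearization at $u_*$ is coercive on $V$, so the implicit function theorem gives analytic dependence.

The difference $z=v_*-u_*(\hat\nu)$ solves
$$(\hat\nu A+\mu P_N)z+B(v_*,z)+B(z,u_*(\hat\nu))=-\mu Z.$$
Testing with $z$ gives $\|\nabla z\|\le C\|Z\|$. Inverting $\hat\nu A+\mu P_N$ and using (2.1), we then obtain
$$\|z+\mu(\hat\nu A+\mu)^{-1}Z\|\le C\|f\|_*\|Z\|.$$
Since $P_N(v_*-u_*(\nu))=P_Nz+Z$, this proves (4.1). ∎

### 4.2. Perturbed Kolmogorov flows

Let $m=2N^2+1$ and $\kappa=(m^2,m)$. For $\ell\in\mathbb Z^2\setminus\{0\}$, let $E_\ell$ be the complex divergence-free field with vorticity $e^{i\ell\cdot(x,y)}$. The Kolmogorov flow $u_\kappa=E_\kappa+E_{-\kappa}$ satisfies $B(u_\kappa,u_\kappa)=0$ and $P_Nu_\kappa=0$. Define a bounded operator on $V$ by
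$$\mathcal Kz=-A^{-1}\big(B(u_\kappa,z)+B(z,u_\kappa)\big).$$

**Lemma 4.2.** *For each $j\ge0$ there is a linear map $\mathcal S_j$, from $P_NH$ to the trigonometric polynomials in $H$, such that $P_N\mathcal K^i\mathcal S_j=0$ for $i<j$ and $P_N\mathcal K^j\mathcal S_j$ is the identity.*

*Proof.* Let $\kappa^\perp=(-m,m^2)$. For $\ell$ not parallel to $\kappa$, taking the curl gives
$$\mathcal KE_\ell=(\kappa^\perp\cdot\ell)\Big(\frac1{|\kappa|^2}-\frac1{|\ell|^2}\Big)\Big(\frac{E_{\ell-\kappa}}{|\ell-\kappa|^2}-\frac{E_{\ell+\kappa}}{|\ell+\kappa|^2}\Big).$$

Let $0<|\ell|\le N$. Since $m>N$, both $\kappa^\perp\cdot\ell$ and $\kappa\cdot\ell$ are nonzero multiples of $m$. Since $m>N^2$, it follows that
$$|\ell+\kappa|^2-|\kappa|^2=2\kappa\cdot\ell+|\ell|^2\ne0.$$
Also $|\kappa|>2N$. So $|\ell+i\kappa|>|\kappa|$ for $i\ge2$, and $\ell$ is the only point of $\ell+\mathbb Z\kappa$ of length at most $N$.

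Each application of $\mathcal K$ moves one step along this line. By the above, the steps from $\ell+j\kappa$ down to $\ell$ all have nonzero coefficients. Thus $P_N\mathcal K^iE_{\ell+j\kappa}=0$ for $i<j$, while $P_N\mathcal K^jE_{\ell+j\kappa}=c_{\ell,j}E_\ell$ with $c_{\ell,j}\ne0$.

Extend $E_\ell\mapsto c_{\ell,j}^{-1}E_{\ell+j\kappa}$ linearly, and let $\mathcal S_j$ be the real part of this map on $P_NH$. The claim follows because $\mathcal K$ and $P_N$ are real operators. ∎

**Proposition 4.3.** *Let $\gamma\in C^1(\mathscr A;P_NH)$, let $S\subset\mathscr A$ be finite and nonempty, and let $\varepsilon>0$. There are $\delta>0$ and a trigonometric polynomial $f$, with $\|f\|\le\min\{\varepsilon,r_0\}$, such that*
$$\|\delta^{-1}P_Nu_*-\gamma\|_{C^1(\mathscr A)}\le\varepsilon\qquad\text{and}\qquad P_Nu_*=\delta\gamma\quad\text{on }S.$$

*Proof.* Let $\mathcal P_d$ be the space of curves $\zeta(\hat\nu)=\sum_{j=0}^d\hat\nu^{-2j-1}p_j$ with $p_j\in P_NH$. By the Weierstrass theorem in the variable $\hat\nu^{-2}$, the union of these spaces is dense in $C^1$. Let $\mathcal I:C^1\to\mathcal P_{\#S-1}$ be Lagrange interpolation on $S$, which is a bounded operator.

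Approximating $\gamma$ and then correcting with $\mathcal I$, we find $d\ge\#S-1$ and $\gamma_0\in\mathcal P_d$ such that $\gamma_0=\gamma$ on $S$ and $\|\gamma_0-\gamma\|_{C^1}\le\varepsilon/3$. Let $\mathcal B$ be the closed $C^1$ ball of radius $\varepsilon/3$ about $\gamma_0$ in $\mathcal P_d$.

For $\zeta\in\mathcal B$ and small $a,\delta>0$, set
$$f[\zeta]=A(au_\kappa+\delta g),\qquad g=\sum_{j=0}^da^{-j}\mathcal S_jp_j,\qquad \mathcal Q(\zeta)=\delta^{-1}P_Nu_*(\cdot\,;f[\zeta])-\zeta.$$
At $\delta=0$ the steady state is $a\hat\nu^{-1}u_\kappa$, which has no observed modes. The linearization there is $\hat\nu A(1-a\hat\nu^{-2}\mathcal K)$. Hence, for small $a$,
$$\partial_\delta u_*\big|_{\delta=0}=\sum_{i\ge0}a^i\hat\nu^{-2i-1}\mathcal K^ig.$$
By Lemma 4.2 and the smooth dependence in Lemma 4.1,
$$\lim_{\delta\to0}\mathcal Q(\zeta)=\sum_{j=0}^d\sum_{i>j}a^{i-j}\hat\nu^{-2i-1}P_N\mathcal K^i\mathcal S_jp_j$$
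in $C^1(\mathscr A)$, uniformly on $\mathcal B$. The right side is $O(a)$ in $C^1$.

Choose $a$ and then $\delta$ so small that, on $\mathcal B$,
$$\|f[\zeta]\|\le\min\{\varepsilon,r_0\},\qquad(1+\|\mathcal I\|)\,\|\mathcal Q(\zeta)\|_{C^1}\le\varepsilon/3.$$
Then $\zeta\mapsto\gamma_0-\mathcal I\mathcal Q(\zeta)$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point $\zeta$. For $f=f[\zeta]$ we obtain
$$\delta^{-1}P_Nu_*=\gamma_0+(1-\mathcal I)\mathcal Q(\zeta).$$
This curve equals $\gamma$ on $S$ and lies within $\varepsilon$ of $\gamma$ in $C^1$. ∎

### 4.3. Prescribing the loss

**Theorem 4.4.** *Fix $\nu\in\mathscr A$, $N\ge1$ and $\mu\ge0$. Let $S\subset\mathscr A$ be a finite set containing $\nu$. Let $\Theta:\mathscr A\to[0,\infty)$ be continuous and vanish on $S$, and let $\varepsilon>0$. There are $\lambda>0$ and a time-independent trigonometric polynomial $f$, with $\|f\|\le\min\{\varepsilon,r_0\}$, such that:*

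*(a) the globally attracting steady states satisfy $P_Nu_*(\nu)\ne0$ and*
$$\{\hat\nu\in\mathscr A:P_Nu_*(\hat\nu)=P_Nu_*(\nu)\}=S;$$

*(b) the long-time loss satisfies $\mathsf J_*^{-1}(0)=S$ and $\sup_{\mathscr A}|\lambda^{-1}\mathsf J_*-\Theta|\le\varepsilon$.*

*Proof.* Let $p_1,p_2,p_3$ be orthonormal eigenfunctions of $A$ with eigenvalue $1$; they belong to $P_NH$. Let $\omega(\hat\nu)=\prod_{\nu'\in S}(\hat\nu-\nu')$. Its zeros are simple, so $|\omega|\ge c_S\operatorname{dist}(\cdot,S)$ on $\mathscr A$ for some $c_S>0$.

Given a small $\eta>0$, choose $\varphi\in C^1(\mathscr A)$ that vanishes on $S$ and is uniformly within $\eta$ of $(1+\mu/\hat\nu)\sqrt{2\Theta}$. Apply Proposition 4.3 to
$$\gamma=\varphi p_1+\eta\omega p_2+p_3,$$
with a tolerance $\eta'<\min\{1,c_S\}\,\eta$. Then $P_Nu_*(\nu)=\delta p_3\ne0$.

The curve $\delta^{-1}Z-\varphi p_1-\eta\omega p_2$ vanishes on $S$, and its derivative has norm at most $\eta'$. So its own norm is at most $\eta'\operatorname{dist}(\cdot,S)$. Consequently $Z=0$ on $S$, while the $p_2$ component of $Z$ is nonzero off $S$. This proves (a).

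We have $\|\hat\nu A(\hat\nu A+\mu)^{-1}Z\|\ge\underline\nu(\underline\nu+\mu)^{-1}\|Z\|$ and $\|f\|_*\le\eta$. For small $\eta$, (4.1) therefore shows that $\mathsf J_*$ and $Z$ have the same zeros. It also gives
$$\delta^{-1}\sqrt{2\mathsf J_*}=\sqrt{2\Theta}+O(\eta)$$
uniformly on $\mathscr A$. Taking $\lambda=\delta^2$ and $\eta$ small proves (b). ∎

**Remark 4.5.** Finiteness of $S$ is necessary. For $\|f\|_*\le r_0$, the curve $P_Nu_*$ is analytic on $[\underline\nu,\infty)$ and tends to zero at infinity. It can therefore take a given nonzero value only finitely often in $\mathscr A$. So for small forces, the sets of viscosities in $\mathscr A$ that share a nonzero steady observation are exactly the nonempty finite sets.

**Remark 4.6.** Suppose that $\mu>0$ and that the initial data vanish. The enstrophy estimate gives $\sup_t\|\nabla v\|\le C\|f\|$. For small $\varepsilon$, the forces of Theorem 4.4 thus satisfy the conditions of [12, Proposition 3.3] under which $\mathsf W\ge0$. Yet $\mathsf J(\cdot\,;\tau)/\tau$ converges uniformly to $\mathsf J_*$, so a suitable choice of $\Theta$ gives the loss any desired number of local minima, or more, for all large $\tau$.

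This is compatible with the dichotomy of [12], which does not locate critical points below the excitation threshold. It shows that a detectable flow with nonzero observed modes need not determine its viscosity; compare [12, Remark 4.12].

## Appendix A. A priori estimates

*Proof of Lemma 3.1.* Let $g=f+\mu P_Nu$. There is a constant $C_1$ such that eventually
$$\|g\|_*\le C_1k^{3/2},\qquad|F_n+\mu D_n|\le C_1\quad\text{for all }n.$$
For $\mu=0$ this is immediate. For $\mu>0$ it follows from the case $\mu=0$ of the lemma, applied to $u$. Put
$$C_2=2C_1^2/\underline\nu,\qquad C_0=1+C_1/\underline\nu+3C_2/\underline\nu^2,$$
and take $k$ so large that $2C_0L/k\le\underline\nu/4$.

We prove the following statement by induction on $\ell=0,\dots,L$:
$$\text{eventually }|U_n|\le C_0/|n|\quad\text{for }0<|n|\le\ell.\tag{A.1}$$
For $\ell=0$ there is nothing to prove. Assume (A.1) for some $\ell\le L$, and set $z=v-\Pi_\ell v$ and $n=\ell+1$.

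*Step 1: the energy of $z$.* By (A.1), $\|\partial_y\Pi_\ell v\|_\infty\le2C_0kL$ eventually. Hence (2.1) and (2.3) give
$$|b(v,v,z)|=|b(z,\Pi_\ell v,z)|\le\frac{\hat\nu}4\|\nabla z\|^2.$$
Also $(P_Nv,z)=\|P_Nz\|^2\ge0$. Taking the inner product of (1.2) with $z$ and applying Young's inequality, we find that eventually
$$\frac d{dt}\|z\|^2+\hat\nu\|\nabla z\|^2\le C_2k^3.\tag{A.2}$$
By (2.2) and Grönwall's inequality, eventually
$$\|z\|^2\le\frac{2C_2k^3}{\hat\nu n^2}.\tag{A.3}$$

*Step 2: the next mode.* Let $t_1$ be a time after which (A.2) and (A.3) both hold. For $t\ge t_1$ they imply
$$\frac d{dt}\big(e^{\hat\nu n^2t}\|z\|^2\big)+\hat\nu e^{\hat\nu n^2t}\|\nabla z\|^2\le3C_2k^3e^{\hat\nu n^2t}.$$
Integrating in time, we obtain
$$\limsup_{t\to\infty}\int_{t_1}^te^{-\hat\nu n^2(t-t')}\|\nabla z(t')\|^2\,dt'\le\frac{3C_2k^3}{\underline\nu^2n^2}.$$
Since $\tilde v=\tilde z$, (2.2) gives $|T_n|\le\|\tilde z\|^2\le k^{-2}\|\nabla z\|^2$. If $\ell<L$, Duhamel's formula for (3.2) now yields
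$$\limsup_{t\to\infty}|U_n|\le\frac{C_1}{\underline\nu n^2}+\frac{3C_2}{\underline\nu^2n}<\frac{C_0}n.$$
The same bound holds for $U_{-n}$, since $U$ is real. This completes the induction.

*Step 3: conclusion.* The bounds on $U$, $U_y$ and $U_{yy}$ follow from (A.1) with $\ell=L$, by summing Fourier series.

With $\ell=L$, estimate (A.3) shows that eventually $|T_n|\le\|z\|^2\le Ck^3L^{-2}$ for every $n$. Then (3.2) gives $|\dot U_n|\le C|n|k^2L^{-2}$ for $0<|n|\le L$. Summing over $n$, we conclude that $\|U_t\|\le Ck^2L^{-1/2}$. ∎
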